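\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ur}{ur}
\DeclareMathOperator{\lr}{lr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Near-Optimal Linear Control for Wasserstein Distributionally Robust Regret under Partial Observability, against Linear Benchmarks that Know the Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

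\begin{abstract}
In Wasserstein distributionally robust regret-optimal control with measurement feedback, the benchmark has so far been fixed before the adversary selects the disturbance distribution. This paper lets the benchmark be the best causal linear controller for the selected distribution. For a finite horizon $N$ and a nominal distribution with identity second moment, we give one semi-definite program (SDP) that returns a causal linear controller and a bound on its regret over the Wasserstein-2 ball of radius $r$. For every plant with $n$ states and $p$ outputs and every $r\ge 8(npN)^{1/4}$, no causal linear controller has worst-case regret below $(1-8(npN)^{1/4}/r)^2$ times the value of the SDP. The SDP is therefore asymptotically exact under the usual scaling $r\propto\sqrt N$, with no stability assumption. Up to a factor $(1+\sqrt{4n+3}/r)^2$, the same bound also holds against the noncausal benchmark of Hajar, Kargin and Hassibi. We show that computing the minimax regret exactly is NP-hard.
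\end{abstract}

\section{Introduction}

Regret-optimal (RO) control \cite{sabag,goel} judges a causal controller by comparing its cost with that of a better informed benchmark. Its distributionally robust (DR) version, introduced in \cite{DRORO}, minimizes the largest expected regret over a Wasserstein-2 ball of disturbance distributions. With full information, one noncausal benchmark is best for every disturbance. The finite-horizon problem is then a semi-definite program (SDP) \cite{DRORO}, and the infinite-horizon problem is treated in \cite{kargin}.

With measurement feedback (MF), no benchmark is best for every disturbance \cite{ROMF}. Hajar, Kargin and Hassibi \cite{HKH} fix the noncausal controller that is optimal for the nominal distribution, and reduce the problem to a one-parameter family of SDPs. Yan and Scherer \cite{YS} fix the clairvoyant controller, which sees the disturbance itself, and obtain a single SDP for general nominal moments. For the worst-case cost, affine policies are optimal when the nominal distribution is elliptical \cite{nylof}.

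None of these criteria measures the loss relative to the controller that one would have designed had the true distribution been known. This \emph{ex-ante} regret is convex in the distribution, so the adversary maximizes a convex function, and for general losses this is NP-hard \cite{FB1}. Two tractable cases are closest to ours. Nietert and Kuhn \cite{NK} give an exact convex reformulation for linear regression, where the benchmark receives all measurements at once. Fiechtner and Blanchet \cite{FB2} give an SDP for affine control of a fully observed plant with independent, identically distributed disturbances.

The present paper extends the main theorem of \cite{HKH} from one fixed benchmark to linear benchmarks chosen after the distribution. As in \cite{HKH}, controllers are linear, the nominal second moment is the identity, and the true disturbances may be arbitrarily correlated. We give a single SDP that bounds the regret against all causal linear controllers. Up to a factor close to one for large radius $r$, it also covers noncausal controllers with few anticausal states, including the benchmark of \cite{HKH}. Its relative gap to the minimax regret is at most $16(npN)^{1/4}/r$ for every plant with $n$ states, $p$ outputs and horizon $N$. For fixed stabilizable and detectable dynamics, with weights bounded above and below, the gap vanishes as soon as $r^2/\log N\to\infty$. Unlike the reduction in \cite{HKH}, ours is not exact, and we prove that the exact problem is NP-hard.

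Section~\ref{sec:prelim} recalls the model and the fixed-benchmark problem, and Section~\ref{sec:pb} states the new problem. Section~\ref{sec:cvx} derives the SDP, its gap and the hardness result. Section~\ref{sec:ex} compares the criteria on closed-form examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random vectors, $\langle f,g\rangle=\EE f^Tg$ and $\|f\|^2=\langle f,f\rangle$. If $\cU$ is a finite-dimensional space of square-integrable random variables, $\pi_\cU$ is the orthogonal projection onto $\cU$, applied entrywise. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\EE ff^T=I\quad\Longrightarrow\quad\|\pi_\cU f\|^2\le\dim\cU .
\end{equation}
A \emph{new} variable is a standard Gaussian independent of everything introduced before it.

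Rows and columns of matrices carry time labels $0,\dots,N-1$, and $M_t$ is the block row of $M$ at time $t$. The upper and lower Hankel ranks \cite{DV} are
\[
\ur M=\max_t\rank M_{\le t,>t},\qquad \lr M=\max_t\rank M_{>t,\le t}.
\]
Both are subadditive under sums and, by block multiplication, under products. A causal recursion with $n$ states has $\ur=0$ and $\lr\le n$.

\subsection{A Linear Dynamical System}
Let $x_0=0$ and
\begin{equation}\label{eq:ss}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$. The cost is
\[
J=\sum_{t=0}^{N-1}x_t^TQ_tx_t+u_t^TR_tu_t,\qquad Q_t,R_t\succ0 .
\]
After stacking the signals and forming the block diagonal weights $Q,R$, we have
\[
Q^{1/2}x=Fu+Gw,\qquad y=Hu+Lw+v,
\]
with strictly causal $F,G,H,L$. We write $\xi=(w,v)$.

\subsection{Controller Design}
Let $\cK$ be the space of block lower triangular $Nm\times Np$ matrices. A causal linear controller $u=Ky$ produces $u=E(Lw+v)$, where
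\begin{equation}\label{eq:youla}
E=K(I-HK)^{-1},\qquad K=(I+EH)^{-1}E .
\end{equation}
This is a bijection of $\cK$, so we identify a controller with its Youla parameter $E$ and write $J(E,\xi)$ for its cost. A noncausal controller is an arbitrary matrix $E$.

Factor $T=R+F^TF=T^{T/2}T^{1/2}$ and $U=I+LL^T=U^{1/2}U^{T/2}$, with $T^{1/2},U^{1/2}$ block lower triangular. Set
\[
\Theta=\begin{bmatrix}F\\R^{1/2}\end{bmatrix}T^{-1/2},\qquad S=U^{-1/2}\begin{bmatrix}L&I\end{bmatrix}.
\]
We use the classical factors \cite{HSK} given by the control and filter Riccati recursions
\begin{equation}\label{eq:ric}
\begin{aligned}
P^c_t&=Q_t+K_t^{cT}R_tK^c_t+A_t^{cT}P^c_{t+1}A^c_t,& P^c_N&=0,\\
P^f_{t+1}&=I+K^f_tK_t^{fT}+A^f_tP^f_tA_t^{fT},& P^f_0&=0 .
\end{aligned}
\end{equation}
Here $K^c_t,K^f_t$ are the LQR and Kalman predictor gains, $A^c_t=A_t-B_tK^c_t$, and $A^f_t=A_t-K^f_tC_t$. Then $\Theta$ and $S$ are causal recursions with $n$ states and transition matrices $A^c_t$ and $A^f_t$, respectively. The vector $S\xi$ consists of the normalized innovations, and $SS^T=I$. Define
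\begin{gather*}
Y=\begin{bmatrix}T^{-T/2}F^TG&0\end{bmatrix},\qquad \Psi=\begin{bmatrix}S^T&I-S^TS\end{bmatrix},\\
W=-YS^T,\qquad \Gamma=Y(I-S^TS),\\
Z_E=T^{1/2}EU^{1/2}-W,\qquad D_E=\begin{bmatrix}Z_E&\Gamma\end{bmatrix}.
\end{gather*}
These are the coordinates of \cite{ROMF,HKH}, except that $\Gamma$ has $Np$ redundant columns. We have $\Psi\Psi^T=I$, and completing the square gives
\begin{equation}\label{eq:square}
J(E,\xi)=|D_E\Psi^T\xi|^2+J_\circ(\xi),
\end{equation}
where $J_\circ(\xi)$ is the least cost over all input sequences. Let $D^{\rm ol}=Y\Psi=[-W\ \ \Gamma]$ be the value of $D_E$ at $E=0$. As $E$ ranges over $\cK$, $D_E$ ranges over $D^{\rm ol}+[\Delta\ \ 0]$ with $\Delta\in\cK$.

Both Hankel ranks of $Y=(FT^{-1/2})^T[G\ \ 0]$ and of $\Psi=[0\ \ I]+S^T[I\ \ {-S}]$ are at most $n$. Hence
\begin{equation}\label{eq:ranks}
\ur D^{\rm ol}\le2n,\qquad\lr D^{\rm ol}\le2n .
\end{equation}

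\subsection{Regret against a Fixed Benchmark}
Throughout, the nominal distribution $\PP_0$ satisfies $\EE_{\PP_0}\xi\xi^T=I$, as in the main theorem of \cite{HKH}. It need not have a density. The ambiguity set is $\mathcal P_r=\{\PP:W_2(\PP,\PP_0)\le r\}$. The benchmark of \cite{HKH} is $E_0=T^{-1/2}WU^{-1/2}$, for which $Z_{E_0}=0$. The main theorem there minimizes
\begin{equation}\label{eq:fix}
\cR_{\rm fix}(E,r)=\sup_{\PP\in\mathcal P_r}\EE_\PP[J(E,\xi)-J(E_0,\xi)]
\end{equation}
over $E\in\cK$ by a program that is an SDP once a scalar multiplier is fixed.

\section{Regret against Benchmarks that Know the Distribution}\label{sec:pb}
For an integer $k\ge0$, let $\cK_k=\{E':\ur E'\le k\}$. The class $\cK_0$ is $\cK$, and $\cK_{ph}$ contains all controllers with $h$ steps of preview. By \eqref{eq:ranks}, $E_0\in\cK_{2n}$. Define
\[
\cR_k(E,r)=\sup_{\PP\in\mathcal P_r}\Big\{\EE_\PP J(E,\xi)-\inf_{E'\in\cK_k}\EE_\PP J(E',\xi)\Big\}.
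\]
Then $\cR_k$ increases with $k$, and $\cR_{\rm fix}\le\cR_{2n}$. Our problem is
\begin{equation}\label{eq:V}
V(r)=\inf_{E\in\cK}\cR_0(E,r).
\end{equation}
It asks how much a linear designer must lose by not knowing $\PP$. The controller we construct will serve for all $k\ll r^2$ at once.

\section{Tractable Formulation}\label{sec:cvx}
We first relax the adversary's problem and dualize it. We then show that a slightly larger radius lets the true adversary match the relaxed one.

\subsection{A Relaxed Adversary}
A \emph{scenario} consists of:
\begin{itemize}
\item random vectors $\zeta=(b,a)$ and $\zeta^0=(b^0,a^0)$ in $\mathbb R^{Np}\times\mathbb R^{N(n+p)}$, with $\EE\zeta^0\zeta^{0T}=I$;
\item finite-dimensional spaces $\cG_0\subseteq\dots\subseteq\cG_{N-1}$ with $\cG_t\supseteq\cB_t$, where $\cB_t$ is the span of the entries of $b_0,\dots,b_t$.
\end{itemize}
The entries of $a$ carry the time labels of $\xi$. Write $\pi_t=\pi_{\cG_t}$, $\pi_{-1}=0$ and $\pi_N=I$. The \emph{radius} of the scenario is $\|\zeta-\zeta^0\|$. Its \emph{payoff}, for any matrix $D$ of the same size as $D_E$, is $\sum_{t<N}\|\pi_tD_t\zeta\|^2$. We say that the scenario
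\begin{itemize}
\item is \emph{exact} if $\cG_t=\cB_t$ for all $t$;
\item is \emph{relaxed} if $\|(\pi_t-\pi_{t-1})\zeta^0\|^2\le p$ for all $t<N$;
\item has \emph{excess} $k$ if $\dim\cG_t\le p(t+1)+k$ for all $t$.
\end{itemize}
Let $\rho(D,r)$ and $\bar\rho(D,r)$ be the suprema of the payoff over exact and over relaxed scenarios of radius at most $r$. Their square roots are seminorms in $D$. Exact scenarios are relaxed by \eqref{eq:bessel}, so $\rho\le\bar\rho$.

\begin{lem}\label{lem:scen}
For $E\in\cK$ and $r\ge0$, $\cR_0(E,r)=\rho(D_E,r)$. Moreover, $\cR_k(E,r)$ is at most the supremum of the payoff for $D_E$ over scenarios with excess $k$ and radius at most $r$.
\end{lem}
\begin{proof}
Given $\PP\in\mathcal P_r$, couple $\xi\sim\PP$ and $\xi^0\sim\PP_0$ optimally. Let $\xi'$ consist of $Np$ new variables, and put
\[
\zeta=\Psi^T\xi+(0,S^T\xi'),\qquad\zeta^0=\Psi^T\xi^0+(0,S^T\xi').
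\]
Then $\EE\zeta^0\zeta^{0T}=I$, the radius is at most $r$, and $D_{E'}\zeta=D_{E'}\Psi^T\xi$ for every $E'$. Replacing $E$ by $E'\in\cK$ adds to each $(D_E)_t\zeta$ an arbitrary vector with entries in $\cB_t$. By \eqref{eq:square}, the regret under $\PP$ against $\cK$ is therefore $\sum_t\|\pi_{\cB_t}(D_E)_t\zeta\|^2$. This gives $\cR_0\le\rho$.

For $E'\in\cK_k$, let $\cG_t$ be spanned by $\cB_t$ and the entries of $(T^{1/2}E'U^{1/2}b)_{\le t}$. This scenario has excess $k$. The entries of $(D_E-D_{E'})_t\zeta$ lie in $\cG_t$, so $\|(D_{E'})_t\zeta\|\ge\|(I-\pi_t)(D_E)_t\zeta\|$. The regret against $E'$ is thus at most the payoff.

Conversely, take an exact scenario of radius at most $r$. Put $\xi=\Psi\zeta$ and $\xi^0=\Psi\zeta^0$. Then $S\xi=b$, $D_E\Psi^T\xi=D_E\zeta$, and $\EE\xi^0\xi^{0T}=I$. So the payoff is the regret under any distribution with second moment $\Sigma=\EE\xi\xi^T$. The matrix $M=\EE\xi\xi^{0T}$ satisfies $MM^T\preceq\Sigma$, hence $\Tr M\le\Tr\Sigma^{1/2}$. This yields Gelbrich's bound \cite{gelbrich}, $\|\Sigma^{1/2}-I\|_F\le\|\xi-\xi^0\|\le r$. The image of $\PP_0$ under $\Sigma^{1/2}$ therefore lies in $\mathcal P_r$, and its second moment is $\Sigma$.
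\end{proof}

For $0\le s\le N$, let $\mathsf I_s$ be the matrix that embeds $(b_{\ge s},a)$ into $(b,a)$ by setting $b_{<s}=0$. Let $D^{[s]}$ consist of the rows of $D\mathsf I_s$ with times at least $s$. The matrix $D^{[N]}$ has no rows.

\begin{thm}\label{thm:dual}
For every $D$ and $r\ge0$,
\begin{equation}\label{eq:dual}
\bar\rho(D,r)=\inf\ \gamma r^2+\Tr X+p\sum_{s<N}\tau_s ,
\end{equation}
where the infimum is over $X=X^T$ and $\gamma,\tau_0,\dots,\tau_{N-1}\ge0$ such that, with $\tau_N=0$,
\begin{equation}\label{eq:form}
o^T(X+\tau_sI)o+\gamma|o-\mathsf I_s\beta|^2\ge|D^{[s]}\beta|^2
\end{equation}
for all vectors $o,\beta$ and all $0\le s\le N$.
\end{thm}
\begin{proof}
This is an SDP in $(X,\gamma,\tau)$. It is strictly feasible: take $\gamma>\|D\|^2$, $\tau_s=1$ for $s<N$, and $X$ a large multiple of $I$. View the multiplier of the $s$-th constraint as the second moment of a random pair $(o_s,\beta_s)$. The dual then maximizes $\sum_s\|D^{[s]}\beta_s\|^2$ subject to
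\begin{equation}\label{eq:mom}
\begin{gathered}
\textstyle\sum_s\EE o_so_s^T=I,\qquad\|o_s\|^2\le p\quad(s<N),\\
\textstyle\sum_s\|o_s-\mathsf I_s\beta_s\|^2\le r^2 .
\end{gathered}
\end{equation}
A relaxed scenario of radius at most $r$ gives a feasible point through $o_s=(\pi_s-\pi_{s-1})\zeta^0$ and $\mathsf I_s\beta_s=(\pi_s-\pi_{s-1})\zeta$. Conversely, realize a feasible point by independent centered Gaussian pairs. Put $\zeta^0=\sum_so_s$ and $\zeta=\sum_s\mathsf I_s\beta_s$, and let $\cG_t$ be spanned by the entries of the pairs with $s\le t$. This is a relaxed scenario of radius at most $r$. In both directions the objective equals the payoff. The claim follows from strong duality.
\end{proof}

\noindent{\bf Remark 1:} Taking $r=0$ shows that $\Tr X+p\sum_s\tau_s\ge0$ at every feasible point. Hence
\begin{equation}\label{eq:scale}
\bar\rho(D,r')\ge(r'/r)^2\,\bar\rho(D,r),\qquad0\le r'\le r,\ r>0 .
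\end{equation}

\noindent{\bf Remark 2:} The projection form of the regret is used in \cite{NK}. There a single projection occurs, and Ky Fan's principle leads to an exact formula. Causality produces a chain of $N$ projections. Our relaxation of this chain is of the type studied in \cite{GBB} for sums of quadratic forms on the Stiefel manifold.

\subsection{From Relaxed to Exact Scenarios}
The next lemma shows that the adversary can pass $k$ extra scalar variables to a causal linear benchmark at a price that does not depend on $N$.

\begin{lem}\label{lem:enc}
Let $D$ be arbitrary.
\begin{enumerate}
\item A scenario with excess $0$ and radius less than $r$ has payoff at most $\rho(D,r)$.
\item A scenario with excess $k$ and radius at most $r$ has payoff at most $\rho(D,r+\sqrt{2k+3})$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose orthonormal $g_1,g_2,\dots$ such that each $\cG_t$ is spanned by an initial segment, padding with new variables as needed.

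1) Let $g=(g_1,\dots,g_{Np})$ and $\cG'_t=\spn(g_1,\dots,g_{p(t+1)})\supseteq\cG_t$. Then $b=Mg$ with $M$ block lower triangular. Replace $b$ by $(M+\epsilon I)g$. For small $\epsilon>0$, the diagonal blocks of $M+\epsilon I$ are invertible, so the new $\cB_t$ equals $\cG'_t$. The radius remains below $r$. As $\epsilon\to0$, the payoff of this exact scenario tends to $\sum_t\|\pi_{\cG'_t}D_t\zeta\|^2$, which is at least the original payoff.

2) Let $\cU=\spn(g_1,\dots,g_{k+1})$, let $g_0$ be new, and let $z$ be a unit vector with $|Dz|=\|D\|$. Keep $\zeta^0$ and set
\[
\zeta'=(I-\pi_\cU)\zeta+\|\pi_\cU\zeta\|\,zg_0,\quad
\cG'_t=\spn(g_0)\oplus(\cG_t\cap\cU^\perp).
\]
Since $\cG_t\subseteq\cU\oplus(\cG_t\cap\cU^\perp)$, this is a scenario. Its excess is $0$, because $\dim\cG'_t=\max(1,\dim\cG_t-k)$. Its payoff is no smaller, because $\|D\pi_\cU\zeta\|\le\|D\|\,\|\pi_\cU\zeta\|$. By \eqref{eq:bessel} and the triangle inequality, its squared radius is
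\begin{align*}
&\|(I-\pi_\cU)(\zeta-\zeta^0)\|^2+\|\pi_\cU\zeta^0\|^2+\|\pi_\cU\zeta\|^2\\
&\quad\le r^2+2r\sqrt{k+1}+2(k+1)<(r+\sqrt{2k+3})^2 .
\end{align*}
Now apply part 1.
\end{proof}

Lemmas~\ref{lem:scen} and~\ref{lem:enc} give, for all $E\in\cK$ and $r\ge0$,
\begin{equation}\label{eq:Rk}
\cR_k(E,r)\le\cR_0\big(E,r+\sqrt{2k+3}\big).
\end{equation}

\begin{lem}\label{lem:crude}
Let $Z$ be the first $Np$ columns of $D$, and let $E\in\cK$. Then
\begin{align}
\sqrt{\bar\rho(D,r)}&\le\|Z\|_F+\sqrt2\,r\|D\|,&&r\ge0,\label{eq:up}\\
\sqrt{\rho(D,r)}&\ge(r-\sqrt5)\|D\|,&&r\ge\sqrt5,\label{eq:low1}\\
\sqrt{\rho(D_E,r)}&\ge\|Z_E\|_F,&&r\ge\sqrt{4n+3}.\label{eq:low2}
\end{align}
\end{lem}
\begin{proof}
In a relaxed scenario, let $\pi=\pi_{N-1}$. Then
\[
\|\pi a^0\|^2\le Np-\|\pi b^0\|^2=\|(I-\pi)(b^0-b)\|^2 .
\]
The square root of the payoff is at most $\|D\pi\zeta\|$, and hence at most
\[
\|Z\|_F+\|D\|\big(\|\pi(\zeta-\zeta^0)\|+\|(I-\pi)(\zeta-\zeta^0)\|\big).
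\]
This proves \eqref{eq:up}. For \eqref{eq:low1}, take $z,g_0$ as above, $\zeta=\zeta^0+(r-\sqrt5)zg_0$ and $\cG_t=\spn(g_0,b^0_{\le t})$, and apply Lemma~\ref{lem:enc} with $k=1$. For \eqref{eq:low2}, note that $\|Z_E\|_F^2=\cR_{\rm fix}(E,0)\le\cR_{2n}(E,0)$ and use \eqref{eq:Rk}.
\end{proof}

A relaxed scenario may have very large excess. To reduce it, split the horizon into consecutive blocks $j=1,\dots,\bar\jmath$ of length at most $\ell$, with last times $t_j$. The subscript $(j)$ selects the entries whose times lie in block $j$, and $D_{jj}$ is the corresponding diagonal block of $D$. Given a scenario and finite-dimensional spaces $\cS_j$, let $\cV_j$ be the orthogonal complement of $\cS_j$ in $\cG_{t_j}+\cS_j$. Define the \emph{block payoff}
\[
\Phi(D)=\sum_j\|D_{jj}\pi_{\cV_j}\zeta_{(j)}\|^2+\|D\|^2\sum_j\|\pi_{\cS_j}\zeta_{(j)}\|^2 .
\]

\begin{lem}\label{lem:round}
Suppose that the scenario is relaxed with radius at most $r$, and let $\kappa=\sum_j\dim\cS_j$. Then for every $D$,
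\[
\Phi(D)\le\rho\Big(D,\ r+\sqrt{2\kappa}+\sqrt{2p(\ell-1)+2\kappa+11}\Big).
\]
\end{lem}
\begin{proof}
\emph{Step 1: block moments.} Put $\beta_j=\pi_{\cV_j}\zeta_{(j)}$, $o_j=\pi_{\cV_j}\zeta^0_{(j)}$ and $\Omega_j=\EE o_jo_j^T\preceq I$. By \eqref{eq:bessel}, $\Tr\Omega_j\le\|\pi_{t_j}\zeta^0_{(j)}\|^2+\dim\cS_j$. The spaces $\cG_t$ are nested, so
\begin{equation}\label{eq:cum}
\sum_{j'\le j}\Tr\Omega_{j'}\le\|\pi_{t_j}\zeta^0\|^2+\kappa\le p(t_j+1)+\kappa .
\end{equation}
Define
\[
c=\sum_j\Big(\|\beta_j-o_j\|^2+\|(I-\pi_{\cV_j})b^0_{(j)}\|^2+\|\pi_{\cS_j}\zeta_{(j)}\|^2\Big)
\]
and $\sigma^2=\sum_j\|\pi_{\cS_j}(\zeta-\zeta^0)_{(j)}\|^2\le r^2$. The entries of $b_{(j)}$ lie in $\cV_j\oplus\cS_j$. So the first two terms, summed over $j$, are at most $r^2-\sigma^2+\kappa$. The third sums to at most $(\sigma+\sqrt\kappa)^2$. Hence $c\le(r+\sqrt{2\kappa})^2$.

Write $\beta_j=M_jo_j+\nu_j$ with $\EE\nu_jo_j^T=0$, and set $\nu^2=\sum_j(\|\nu_j\|^2+\|\pi_{\cS_j}\zeta_{(j)}\|^2)$. List, block by block, full orthonormal eigenbases $q_i$ of the matrices $\Omega_j$, with eigenvalues $\omega_i\in[0,1]$. If $q_i$ belongs to block $j$, put $f_i=M_jq_i$ and $d_i=|D_{jj}f_i|^2$. Extend $q_i$ and $f_i$ by zero outside their block. Let $\Pi_b$ be the projection onto the $b$ coordinates. Then
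\begin{align}
\Phi(D)&\le\textstyle\sum_i\omega_id_i+\|D\|^2\nu^2,\label{eq:lin1}\\
c&=\textstyle\sum_i\big(\omega_i|f_i-q_i|^2+(1-\omega_i)|\Pi_bq_i|^2\big)+\nu^2 .\label{eq:lin2}
\end{align}

\emph{Step 2: rounding.} We use the floating-variable method of \cite{BF}. Scan the indices in order. Whenever four scanned weights lie in $(0,1)$, move these four in a nonzero direction that preserves their sum and the right sides of \eqref{eq:lin1} and \eqref{eq:lin2}, until one reaches $0$ or $1$. Such a direction exists because there are only three linear conditions.

When the scan finishes block $j$, the scanned weights have their original sum, and at most three of them can still change. By \eqref{eq:cum}, the final weights $\omega'_i$ have at most $p(t_j+1)+\kappa+3$ nonzero entries in blocks $1,\dots,j$.

\emph{Step 3: a scenario with small excess.} Take new variables $g_0,g_i,g'_i$ and a unit vector $z$ with $|Dz|=\|D\|$. Set
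\begin{align*}
\tilde\zeta^0&=\textstyle\sum_iq_i\big(\sqrt{\omega'_i}\,g_i+\sqrt{1-\omega'_i}\,g'_i\big),\\
\tilde\zeta&=\textstyle\sum_i\big(\sqrt{\omega'_i}\,f_ig_i+\sqrt{1-\omega'_i}\,(I-\Pi_b)q_ig'_i\big)+\nu zg_0 .
\end{align*}
For $t$ in block $j$, let $\tilde\cG_t$ be spanned by $g_0$ and those $g_i$ from blocks $1,\dots,j$ with $\omega'_i>0$. This is a scenario, and its squared radius is $c$ by \eqref{eq:lin2}. Since $t_j\le t+\ell-1$, it has excess $p(\ell-1)+\kappa+4$. Its payoff is at least $\sum_i\omega'_id_i+\|D\|^2\nu^2\ge\Phi(D)$. Lemma~\ref{lem:enc} completes the proof.
\end{proof}

It remains to choose the $\cS_j$ so that cutting the horizon helps no controller. Let $\bar V(r)=\inf_{E\in\cK}\bar\rho(D_E,r)$.

\begin{lem}\label{lem:cut}
For every $r\ge0$ and every partition into $\bar\jmath$ blocks, there are a relaxed scenario of radius at most $r$ and spaces $\cS_j$ with $\sum_j\dim\cS_j\le16n(\bar\jmath-1)$, such that $\Phi(D_E)\ge\bar V(r)$ for all $E\in\cK$.
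\end{lem}
\begin{proof}
\emph{Step 1: a least favorable scenario.} The second moments satisfying \eqref{eq:mom} form a compact convex set. The payoff is linear in them and convex in $E$. By Sion's minimax theorem \cite{sion}, some relaxed scenario of radius at most $r$ has least payoff over $E\in\cK$ equal to $\bar V(r)$. For this scenario put
\[
e_t=(\pi_t-\pi_{\cB_t})D^{\rm ol}_t\zeta .
\]
Minimizing the payoff row by row gives
\begin{equation}\label{eq:cert}
\bar V(r)=\|e\|^2=\langle e,D^{\rm ol}\zeta\rangle .
\end{equation}
The entries of $e_t$ lie in $\cG_t$ and are orthogonal to $\cB_t$.

\emph{Step 2: interfaces.} For $1\le j<\bar\jmath$, let $\mathcal I_j$ be spanned by the entries of
\[
D^{\rm ol}_{\le t_j,>t_j}\,\zeta_{>t_j}\quad\text{and}\quad D^{\rm ol}_{>t_j,\le t_j}\,\zeta_{\le t_j}.
\]
By \eqref{eq:ranks}, $\dim\mathcal I_j\le4n$. Put
\[
\cE_j=\pi_{\cB_{t_j}}\mathcal I_j\oplus(I-\pi_{\cB_{t_j}})\mathcal I_j .
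\]
Then $\cE_j\supseteq\mathcal I_j$, $\dim\cE_j\le8n$, and $\pi_{\cE_j}$ maps $\cB_{t_j}$ into itself. Let $\cE_0=\cE_{\bar\jmath}=\{0\}$ and $\cS_j=\cE_{j-1}+\cE_j$. These spaces satisfy the dimension bound.

\emph{Step 3: gluing.} We give each block its own copy of the randomness and identify neighboring copies along $\cE_j$. This is the Markov extension familiar from positive semi-definite completion \cite{grone}. Let $\mathcal H$ be the span of $\cG_{N-1}$ and the entries of $\zeta$. Let $\phi_j$ embed $\mathcal H$ as the $j$-th summand of the orthogonal sum of $\bar\jmath$ copies of $\mathcal H$. Define isometries
\[
\iota_1=\phi_1,\qquad\iota_{j+1}=\iota_j\pi_{\cE_j}+\phi_{j+1}(I-\pi_{\cE_j}).
\]
Then $\iota_{j+1}=\iota_j$ on $\cE_j$, and
\begin{equation}\label{eq:chain}
\iota_j^*\iota_i=\pi_{\cE_{j-1}}\cdots\pi_{\cE_i},\qquad i<j .
\end{equation}
Put $\zeta'_{(j)}=\iota_j\zeta_{(j)}$ and $e'_{(j)}=\iota_je_{(j)}$, and write $\zeta'=(b',a')$.

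For any row $d$ of $D^{\rm ol}$ with time at most $t_j$, we claim that $d_{>t_j}\zeta'_{>t_j}=\iota_j(d_{>t_j}\zeta_{>t_j})$. This is trivial for $j=\bar\jmath$. If it holds for $j+1$, the left side equals $\iota_{j+1}(d_{>t_j}\zeta_{>t_j})$. The argument lies in $\cE_j$, so the claim holds for $j$. Forward induction shows in the same way that $d_{\le t_j}\zeta'_{\le t_j}=\iota_{j+1}(d_{\le t_j}\zeta_{\le t_j})$ for rows with time above $t_j$. Together these give
\begin{equation}\label{eq:pres}
(D^{\rm ol}\zeta')_{(j)}=\iota_j(D^{\rm ol}\zeta)_{(j)} .
\end{equation}

Next, the entries of $e'_t$ are orthogonal to those of $b'_s$ for $s\le t$. Within one block this holds because $\iota_j$ is an isometry. Suppose $s$ is in block $i$ and $t$ is in block $j>i$. The product in \eqref{eq:chain} maps $\cB_{t_i}$ into $\cB_{t_{j-1}}\subseteq\cB_t$, which is orthogonal to $e_t$. Combining this with \eqref{eq:cert} and \eqref{eq:pres}, we obtain
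\begin{equation}\label{eq:cert2}
\langle e',D_E\zeta'\rangle=\bar V(r)\qquad\text{for all }E\in\cK .
\end{equation}

\emph{Step 4: splitting the inner product.} By \eqref{eq:chain}, $\iota_j(\mathcal H\cap\cS_j^\perp)$ is orthogonal to the range of $\iota_i$ for all $i\ne j$. The entries of $e_{(j)}$ lie in $\cS_j\oplus\cV_j$. Put $\hat e_{(j)}=\iota_j\pi_{\cS_j}e_{(j)}$ and $\hat\zeta_{(j)}=\iota_j\pi_{\cS_j}\zeta_{(j)}$. With $D=D_E$, \eqref{eq:cert2} becomes
\[
\bar V(r)=\langle\hat e,D\hat\zeta\rangle+\sum_j\langle\pi_{\cV_j}e_{(j)},D_{jj}\pi_{\cV_j}\zeta_{(j)}\rangle .
\]
The Cauchy--Schwarz inequality gives $\bar V(r)\le\|e\|\sqrt{\Phi(D)}$, and $\|e\|^2=\bar V(r)$.
\end{proof}

We can now state the main theorem.

\begin{thm}[Tractable formulation with a distribution-aware benchmark]\label{thm:main}
Consider any plant \eqref{eq:ss} with $Q_t,R_t\succ0$, any $\PP_0$ with identity second moment, and $r>0$. Then $\bar V(r)$ is the value of the SDP
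\begin{equation}\label{eq:sdp}
\begin{aligned}
&\inf_{E\in\cK,\ X=X^T,\ \gamma,\tau_s\ge0}\quad\gamma r^2+\Tr X+p\sum_{s<N}\tau_s\\
&\text{s.t. }\begin{bmatrix}X+(\gamma+\tau_s)I&-\gamma\mathsf I_s&0\\-\gamma\mathsf I_s^T&\gamma I&(D_E^{[s]})^T\\0&D_E^{[s]}&I\end{bmatrix}\succeq0,
\end{aligned}
\end{equation}
where $s=0,\dots,N$ and $\tau_N=0$. Moreover:
\begin{enumerate}
\item A feasible point with objective $\bar v$ satisfies $\cR_0(E,r)\le\bar v$ and, for every $k\ge0$,
\[
\cR_k(E,r)\le\big(1+\sqrt{2k+3}/r\big)^2\,\bar v .
\]
In particular, $\cR_{\rm fix}(E,r)\le(1+\sqrt{4n+3}/r)^2\,\bar v$.
\item If $r\ge8(npN)^{1/4}$, then
\[
\Big(1-\frac{8(npN)^{1/4}}{r}\Big)^2\bar V(r)\le V(r)\le\bar V(r).
\]
The left side is thus a lower bound on $\cR_k(E,r)$ for all $E\in\cK$ and $k\ge0$.
\item If $r^2\ge4n+16$, then $\bar V(r)\le15\,V(r)$.
\end{enumerate}
The controller $K$ is recovered from $E$ by \eqref{eq:youla}.
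\end{thm}
\begin{proof}
The matrix $D_E$ is affine in $E$, and the constraints of \eqref{eq:sdp} are equivalent to \eqref{eq:form} by a Schur complement. Theorem~\ref{thm:dual} identifies the value.

Part 1 follows from $\cR_0=\rho\le\bar\rho$, together with \eqref{eq:Rk} and \eqref{eq:scale}.

For part 2, let $\mu=\sqrt{npN}\ge1$ and $r'=r-8\sqrt\mu$. Take $\ell=\lceil8\sqrt{nN/p}\rceil$ and $\bar\jmath=\lceil N/\ell\rceil$. Apply Lemma~\ref{lem:cut} at radius $r'$. We have $p(\ell-1)\le8\mu$ and $\kappa\le16nN/\ell\le2\mu$. The increase of radius in Lemma~\ref{lem:round} is therefore at most
\[
2\sqrt\mu+\sqrt{20\mu+11}\le(2+\sqrt{31})\sqrt\mu<8\sqrt\mu .
\]
Hence $\bar V(r')\le\Phi(D_E)\le\rho(D_E,r)$ for every $E\in\cK$. By \eqref{eq:scale}, $V(r)\ge\bar V(r')\ge(r'/r)^2\bar V(r)$.

For part 3, we have $r-\sqrt5\ge r/2$. Lemma~\ref{lem:crude} gives $\sqrt{\bar\rho(D_E,r)}\le(1+2\sqrt2)\sqrt{\rho(D_E,r)}$, and $(1+2\sqrt2)^2<15$.
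\end{proof}

For fixed $n,p$ and the scaling $r\propto\sqrt N$ of \cite{kargin}, the relative gap is $O(N^{-1/4})$, uniformly over all plants and weights.

\subsection{Stabilizable and Detectable Plants}
For the usual time-invariant plants, much smaller radii suffice.

\begin{thm}\label{thm:stable}
Let $(A,B,C)$ be constant, stabilizable and detectable, with $B\ne0$. Let $\underline cI\preceq Q_t,R_t\preceq\bar cI$ with $\underline c>0$. There is a constant $c$, depending only on $A,B,C,\underline c,\bar c$, such that for all $N\ge2$ and $r>0$,
\[
V(r)\ge(1-c\theta)\bar V(r),\qquad\theta=\Big(\frac{\log(e+N/r^2)}{r^2}\Big)^{1/3}.
\]
\end{thm}
\begin{proof}
All constants below depend only on the listed data. Say that a matrix \emph{decays} if its $(t,s)$ block has norm at most $c_0\lambda^{|t-s|}$, for constants $c_0$ and $\lambda\in(0,1)$. Sums, products and transposes of decaying matrices decay.

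\emph{Step 1: decay.} Comparison with a fixed stabilizing feedback and a fixed stable observer bounds $P^c_t$ and $P^f_t$ from above. Also $P^c_t\succeq\underline cI$ for $t<N$, and $P^f_t\succeq I$ for $t>0$. By \eqref{eq:ric}, the gains are bounded, and for some constant $\lambda_0<1$,
\[
A_t^{cT}P^c_{t+1}A^c_t\preceq\lambda_0P^c_t,\qquad A^f_tP^f_tA_t^{fT}\preceq\lambda_0P^f_{t+1}.
\]
So $\Theta$, $S$ and $\Psi$ decay. For a fixed stabilizing observer-based controller $E_1$, the closed-loop map $T_1:\xi\mapsto(Q^{1/2}x,R^{1/2}u)$ decays. Hence $D_{E_1}=\Theta^TT_1\Psi$ decays. Let $W_-$ be the strictly anticausal part of $W$. The matrix $D^\circ=[-W_-\ \ \Gamma]$ is obtained from $D_{E_1}$ by zeroing blocks, so it decays too. It equals $D_E$ for the LQG controller.

\emph{Step 2: lower bounds on $V$.} Let $\xi$ vanish except for $w_{N-2}$. Every causal linear controller then has $u_t=0$ for $t\le N-2$. Its cost exceeds $J_\circ(\xi)$ by at least
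\[
\big|(R_{N-2}+B^TQ_{N-1}B)^{-1/2}B^TQ_{N-1}w_{N-2}\big|^2 .
\]
By \eqref{eq:square}, $\|D_E\|\ge c_1>0$ for all $E\in\cK$. We may assume $c\theta<1$. For large $c$ this implies $r^2\ge4n+16$, and Lemma~\ref{lem:crude} gives
\begin{equation}\label{eq:Vlow}
\sqrt{V(r)}\ge\max\{\|W_-\|_F,\ c_1r/2\}.
\end{equation}

\emph{Step 3: averaging over partitions.} Let $h=\log(e+N/r^2)$, $\ell=\lceil(hr)^{2/3}\rceil$ and $r'=r-\sqrt{2p\ell+9}$. Then $h/\ell\le\theta$, and $r'/r\ge1-\sqrt{22p}\,\theta>0$ for large $c$.

Fix $D=D_E$ with $E\in\cK$, and a partition into blocks of length at most $\ell$. When all $\cS_j=\{0\}$, the payoff for the block diagonal part of $D$ is at most $\Phi(D)$. By Lemma~\ref{lem:round}, this part has $\bar\rho(\cdot,r')\le\rho(D,r)$. Averaging it over the $\ell$ shifts of the regular partition gives $\cT D$, where $\cT$ multiplies block $(t,s)$ by the Fej\'er weight $\max(0,1-|t-s|/\ell)$. By convexity, $\bar\rho(\cT D,r')\le\rho(D,r)$.

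The matrix $\cT D+D^\circ-\cT D^\circ$ again belongs to a controller in $\cK$. The triangle inequality, \eqref{eq:scale} and \eqref{eq:up} now give
\begin{multline}\label{eq:taper}
(r'/r)\sqrt{\bar V(r)}\le\sqrt{V(r)}+\|W_--\cT W_-\|_F\\+\sqrt2\,r\|D^\circ-\cT D^\circ\| .
\end{multline}
Decay gives $\|D^\circ-\cT D^\circ\|\le c_2/\ell$. Let $\lambda$ be the decay rate of $D^\circ$, and split the diagonals of $W_-$ at distance $h'=h/\log(1/\lambda)$. This gives
\[
\ell^2\|W_--\cT W_-\|_F^2\le h'^2\|W_-\|_F^2+c_3N\lambda^{h'},
\]
and $N\lambda^{h'}\le r^2$. By \eqref{eq:Vlow}, the right side of \eqref{eq:taper} is at most $(1+c_4\theta)\sqrt{V(r)}$. The claim follows.
\end{proof}

\subsection{LQG and RO Control as Limiting Cases}
In a relaxed scenario of radius $0$, the entries of $b^0_{\le t}$ exhaust the bound $\|\pi_t\zeta^0\|^2\le p(t+1)$. So $\bar\rho(D_E,0)$ is the squared Frobenius norm of the causal part of $Z_E$, and the LQG controller is optimal. At the other extreme, $\sqrt{\bar\rho(D,r)}\le(r+\sqrt{Np})\|D\|$. Together with \eqref{eq:low1}, this shows that $V(r)/r^2$ and $\bar V(r)/r^2$ both tend to $\inf_{E\in\cK}\|D_E\|^2$ as $r\to\infty$. This limit is the RO problem with the clairvoyant benchmark.

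\subsection{Hardness of the Exact Problem}
\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ such that computing $V(r)$ to relative accuracy $cN^{-3}$ is NP-hard. This holds for rational data with constant stable dynamics and $p=1$, where $n$, $m$, $N$ and the time-varying weights are part of the input.
\end{thm}
\begin{proof}
\emph{Step 1: vectors for a formula.} Start from a 3-SAT formula with distinct variables in each clause. As in \cite{tovey}, replace the occurrences of each variable by separate copies, and link the copies by a cycle of implications, padded to length at least three. Each variable now occurs at most three times, and two clauses share at most one variable. Number the clauses $s=0,\dots,M-1$.

Assign to each literal occurrence a unit vector in $\mathbb R^d$ with three nonzero entries $\frac23,\frac23,\frac13$. Each complementary pair of occurrences shares one coordinate carrying $\frac23$, and all other coordinates are private. Complementary occurrences have inner product $\frac49$, and all other pairs are orthogonal. Let $\Pi_s$ project onto the span of the vectors of clause $s$. Put $\epsilon=1/(6M)^2$ and
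\begin{gather*}
\lambda_s=\tfrac{25}{36}+(M-s)\epsilon,\qquad h_s=\lambda_s/(1-\lambda_s)\in[2,3],\\
\Upsilon_s=\sqrt\epsilon\begin{bmatrix}\Pi_s\\I-\Pi_{s+1}\end{bmatrix}\ (s<M-1),\quad
\Upsilon_{M-1}=\begin{bmatrix}\sqrt\epsilon\,\Pi_{M-1}\\\frac56I\end{bmatrix}.
\end{gather*}
Then $\Xi_s:=\sum_{t\ge s}\Upsilon_t^T\Upsilon_t=\lambda_sI-\epsilon(I-\Pi_s)$. Set $\eta=\epsilon/1000$, $r_0^2=\sum_s(h_s^2+1)$ and $\bar h=\sum_s(h_s-1)$. Choose a rational $r$ with $r_0^2<r^2\le r_0^2+\eta/2$.

Let $N=M+1$ and $p=1$. Let $\alpha$ denote $d$ fixed coordinates of $a$, and $\alpha^0$ the same coordinates of $a^0$. Define $\hat D_t\zeta=\Upsilon_t\alpha$ for $t<M$, and $\hat D_M=0$.

\emph{Step 2: satisfiable formulas.} Let $o_s$ be the vector of a true literal in clause $s$. These vectors are orthonormal. Put $g_s=o_s^T\alpha^0$, $\alpha=\alpha^0+\sum_sh_so_sg_s$, and $b_s=0$ for $s<M$. Leave all other entries equal to those of $\zeta^0$. With $g_M=b^0_M$, let $\cG_t=\spn(g_0,\dots,g_t)$. This scenario has excess $0$, radius $r_0$, and payoff $\sum_s\lambda_s(1+h_s)^2=r_0^2+\bar h$. By Lemma~\ref{lem:enc}, $\rho(\hat D,r)\ge r_0^2+\bar h$.

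\emph{Step 3: unsatisfiable formulas.} In an exact scenario of radius at most $r$, choose orthonormal $g_0,\dots,g_M$ with $\cB_t\subseteq\spn(g_0,\dots,g_t)$. For $s<M$, let $\beta_s=\EE\alpha g_s$ and $o_s=\EE\alpha^0g_s$. The Gram matrix of the $o_s$ is at most $I$, and the payoff is at most $\sum_s\beta_s^T\Xi_s\beta_s$.

Let $\pi$ project onto the span of all the $g_s$. By \eqref{eq:bessel}, $\|(I-\pi)(b^0-b)\|^2=N-\|\pi b^0\|^2\ge\sum_s|o_s|^2$. Hence
\[
r^2\ge\textstyle\sum_s\big(|\beta_s-o_s|^2+|o_s|^2\big).
\]
We also have $\beta^T\Xi_s\beta-|\beta-o|^2\le o^T\Xi_s(I-\Xi_s)^{-1}o$ for all $\beta,o$. The function $x/(1-x)$ has slope at least one on $[0,1)$, and $h_s\ge2$. So the payoff is at most
\[
r^2+\bar h-\textstyle\sum_s\big(1-|o_s|^2+\epsilon|(I-\Pi_s)o_s|^2\big).
\]
Suppose that the last sum is below $\eta$. Then $1-|o_s|^2$ and $|(I-\Pi_s)o_s|^2$ are below $10^{-3}$. The same holds for $|o_s^To_t|$ when $s\ne t$, since $I$ minus the Gram matrix is positive semi-definite with trace below $10^{-3}$. Thus $|\Pi_so_s|^2>0.998$ and $|(\Pi_so_s)^T\Pi_to_t|<0.07$.

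In each clause, select a literal whose coefficient in $\Pi_so_s$ has magnitude at least $\frac12$. Two clauses contain at most one complementary pair, so two complementary selections would give an inner product of magnitude at least $\frac19>0.07$. The selected literals are therefore consistent, and the formula is satisfiable. For an unsatisfiable formula we conclude that $\rho(\hat D,r)\le r_0^2+\bar h-\eta/2$.

\emph{Step 4: a plant.} Take $C=0$, $R_t=I$, $Q_0=I$, and the state $(\chi,z^1,\dots,z^M)$, with $\chi\in\mathbb R^{2d}$ and $z^i\in\mathbb R^d$. The dynamics are nilpotent:
\[
\chi_{t+1}=u_t+w^\chi_t,\quad z^1_{t+1}=w^1_t,\quad z^{i+1}_{t+1}=\Lambda_iz^i_t+w^{i+1}_t,
\]
where $\Lambda_1=\Lambda$ and $\Lambda_i=1$ otherwise. Let $\bar z_0=\Lambda z^1_1$, and $\bar z_t=z^{t+1}_{t+1}$ for $t\ge1$. Then $\bar z_t=\Lambda w^1_0+\sum_{i=1}^tw_i^{i+1}$. The state cost at time $t+1$ is the positive definite form $|\chi_{t+1}+\Upsilon_t\bar z_t|^2+|z_{t+1}|^2$.

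Here $W=0$. Completing the square gives $\sqrt2\,\Gamma_t\xi=w^\chi_t+\Upsilon_t\bar z_t$ for $t<M$, and $\Gamma_M=0$. The symmetry $b\mapsto-b$ and convexity show that $E=0$ is optimal, so $V(r)=\rho([0\ \ \Gamma],r)$. Let $\alpha$ be the coordinates of $w_0^1$. Since $\|\Upsilon_t\|\le1$, we have $\|\sqrt2\,[0\ \ \Gamma]-\Lambda\hat D\|\le2M^2$. By \eqref{eq:up},
\[
\Big|\s�qrt{2V(r)}/\Lambda-\sqrt{\rho(\hat D,r)}\Big|\le2\sqrt2\,rM^2/\Lambda .
\]
The thresholds in Steps 2 and 3 are of order $M$ and differ by order $M^{-2}$, and $r=O(\sqrt M)$. If $\Lambda$ is a large constant multiple of $M^5$, the two cases remain separated in $V(r)$ by a relative gap of order $M^{-3}$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Comparison with Other Benchmarks}
The other benchmarks do not give the value of \eqref{eq:V}, even asymptotically. Take $A=0$, $B=I_n$, $C=0$, $p=1$, $R_t=I$, $Q_t=q_tI$ and $N\ge2$. Then $W=0$, $\Gamma_{N-1}=0$, and $\Gamma_t\xi=q_{t+1}(1+q_{t+1})^{-1/2}w_t$ for $t<N-1$.

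\emph{The benchmark of \cite{HKH}.} Let $q_t=1$. Since $E_0=0$ is causal, the minimum of \eqref{eq:fix} is zero for every $r$. However, $V(r)\ge(r-\sqrt5)^2/2$ for $r\ge\sqrt5$, by \eqref{eq:low1}. So the guarantee of Theorem~\ref{thm:main} implies one for $\cR_{\rm fix}$, but there is no converse.

\emph{The clairvoyant benchmark of \cite{YS}.} With $q_t=1$, its regret is at least $\|\Gamma\|_F^2=n(N-1)/2$. By \eqref{eq:up}, $\bar V(r)\le r^2$. The ratio is unbounded when $r^2\ll N$.

\emph{All noncausal linear controllers.} This class is the analogue of the benchmark in \cite{NK}. Let $n\ge2$, $N=nh$ and $r^2=2N+1$, with $q_t=1$ for $t\le h$ and $q_t=1/n$ afterwards. The adversary can double the $N$ entries of $w_0,\dots,w_{h-1}$ and replace $v$ by a small multiple of them. A noncausal benchmark recovers these entries, so every $E\in\cK$ has worst-case regret at least $2N$. On the other hand, splitting the rows of $\Gamma$ at time $h$ and using \eqref{eq:up} for the later rows gives
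\[
\sqrt{\bar V(r)}\le(r+\sqrt h)/\sqrt2+\sqrt2\,r/n .
\]
Thus $\bar V(r)\le(1+O(n^{-1/2}))N$. Ignoring the causality of the benchmark overstates $V(r)$ by a factor of at least $2-O(n^{-1/2})$, however long the horizon.

\subsection{Limitations}
Near-optimality is proved for the criteria $\cR_k$ and among linear controllers. We do not claim that the controller minimizes $\cR_{\rm fix}$, or that nonlinear controllers cannot do better. The lower bounds use benchmarks with very large gains, through Lemma~\ref{lem:enc}. If benchmark gains are restricted, the upper bounds remain valid but may be loose. We do not know whether the exponent $1/4$ is best possible. Finally, \eqref{eq:sdp} has $N+1$ matrix inequalities of order $O(N(n+m+p))$, so it is larger than the programs in \cite{HKH,YS}. We have not tested it numerically.

\section{Conclusion}
We extended DR-RO control with measurement feedback from a fixed benchmark to linear benchmarks that know the disturbance distribution. The exact problem is NP-hard. For a nominal distribution with identity second moment, a single SDP nevertheless solves it over linear controllers with relative error $O((npN)^{1/4}/r)$ for every plant. Its value also controls the regret against the earlier noncausal benchmark. Correlated nominal disturbances and nonlinear controllers remain open.

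\begin{thebibliography}{99}
\bibitem{sabag} O. Sabag, G. Goel, S. Lale, and B. Hassibi, ``Regret-optimal controller for the full-information problem,'' in \emph{American Control Conference}, 2021.
\bibitem{goel} G. Goel and B. Hassibi, ``Regret-optimal estimation and control,'' \emph{IEEE Trans. Automatic Control}, vol. 68, no. 5, 2023.
\bibitem{DRORO} F. Al Taha, S. Yan, and E. Bitar, ``A distributionally robust approach to regret optimal control using the Wasserstein distance,'' in \emph{IEEE Conference on Decision and Control}, 2023.
\bibitem{kargin} T. Kargin, J. Hajar, V. Malik, and B. Hassibi, ``Infinite-horizon distributionally robust regret-optimal control,'' in \emph{International Conference on Machine Learning}, 2024.
\bibitem{ROMF} J. Hajar, O. Sabag, and B. Hassibi, ``Regret-optimal control under partial observability,'' preprint, 2023.
\bibitem{HKH} J. Hajar, T. Kargin, and B. Hassibi, ``Wasserstein distributionally robust regret-optimal control under partial observability,'' in \emph{Allerton Conference}, 2023, arXiv:2307.04966.
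\bibitem{YS} S. Yan and C. W. Scherer, ``Distributional robustness in output feedback regret-optimal control,'' arXiv:2508.10150, 2025.
\bibitem{nylof} J. Nyl\"of, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, ``Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise,'' arXiv:2609.27653, 2026.
\bibitem{FB1} L.-B. Fiechtner and J. Blanchet, ``Wasserstein distributionally robust regret optimization,'' arXiv:2504.10796, 2025.
\bibitem{NK} S. Nietert and D. Kuhn, ``Regret-optimal Wasserstein-robust linear regression,'' arXiv:2610.42109, 2026.
\bibitem{FB2} L.-B. Fiechtner and J. Blanchet, ``Distributionally robust regret in linear-quadratic control,'' arXiv:2612.17705, 2026.
\bibitem{DV} P. Dewilde and A.-J. van der Veen, \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{HSK} B. Hassibi, A. H. Sayed, and T. Kailath, \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.
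\bibitem{gelbrich} M. Gelbrich, ``On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces,'' \emph{Math. Nachr.}, vol. 147, 1990.
\bibitem{GBB} K. Gilman, S. Burer, and L. Balzano, ``A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 46, no. 2, 2025.
\bibitem{BF} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol. 3, 1981.
\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
\bibitem{grone} R. Grone, C. R. Johnson, E. M. S\'a, and H. Wolkowicz, ``Positive definite completions of partial Hermitian matrices,'' \emph{Linear Algebra Appl.}, vol. 58, 1984.
\bibitem{tovey} C. A. Tovey, ``A simplified NP-complete satisfiability problem,'' \emph{Discrete Appl. Math.}, vol. 8, 1984.
\end{thebibliography}

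\end{document}
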